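# Sharp Observation Times for Synaptic Classification in Locally Sparse Galves–Löcherbach Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long two neurons of a Galves–Löcherbach network must be observed to classify the synapse between them when the rest of the network is hidden. Firing rates lie in $[s\beta,\beta]$, and every synapse changes the resting rate of its target by at least $\tau\beta$.

Suppose that the target neuron has in-degree at most $d$, with no restriction on the other neurons. For $d\ge3$ and $s,\tau,\epsilon\le1/8$, we prove that the minimax observation time at error probability $\epsilon$ is $d^2\log(1/\epsilon)/(\beta s^3\tau^4)$, up to absolute constants. On this class, the sufficient scaling law proposed by De Santis cannot be improved in any parameter.

Suppose instead that the in-degree bound holds for all neurons at distance less than $r$ upstream of the pair. For fixed $d\ge9$, $\epsilon\le1/8$, and $s$ small in terms of $r$, the minimax time has order $\tau^{-2-2/r}$ as $\tau\to0$. Each sparse layer thus allows exactly one further order of extrapolation. Both lower bounds use hidden neurons of large in-degree outside the sparse region.

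## 1 Introduction

In the Galves–Löcherbach model [7, 8], a neuron forgets its past input whenever it fires. This reset makes the interaction graph accessible to statistics [6], and even allows a synapse $j\to i$ to be classified from the trains of $i$ and $j$ alone. Let the rates lie in $[\alpha,\beta]$, let $\delta$ be the minimal synaptic impact, and let $d$ bound the in-degrees. Put $s=\alpha/\beta$ and $\tau=\delta/\beta$. De Santis, Galves, Nappo and Piccioni [4] proved that a time of order $d^2/(\beta s^9\tau^4)$ suffices. De Santis [3] anchored the observation windows at the spikes of $i$ and proposed the improved law

$$
\frac1\beta\,\frac{d^2}{s^3\tau^4}. \tag{1}
$$

That paper leaves open whether the fourth power of $\tau$ is an artifact of the method [3, Section 6.4], and it introduces an extrapolation in the window width to shorten the recording. It also concludes that the problem is local, in the sense that only the neighborhood of the target needs to be sparse [3, Section 11]. Its standing assumption bounds every in-degree, but its estimates involve only the in-degree of $i$. We show that locality and extrapolation limit each other, and we determine the trade-off.

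First, if only the target is assumed sparse, then (1) is the minimax order in all four parameters, for $d\ge3$ and $s,\tau\le1/8$ (Theorem 1). No extrapolation scheme or other procedure improves it on this class. The upper bound needs a new estimator with two unequal windows, because the conditional estimate behind (1) in [3] fails under common input (Section 3.3).

Second, if $r$ layers upstream of the pair are sparse, extrapolation of order $r$ reduces the time to $O(\tau^{-2-2/r})$. We prove a matching lower bound for every $r$, when $d\ge9$ and $s$ is small in terms of $r$ (Theorem 2). The successive optimal exponents are $4,3,8/3,5/2,\dots$. Thus neurons at an arbitrarily large fixed distance from the pair can determine the cost of the experiment.

The lower bounds require neurons of large in-degree, which we call *hubs*. They do not apply when every in-degree is at most $d$. In that case our upper bound holds for every $r$, and the quartic law is not optimal. The networks we construct are finite, but we do not estimate their size.

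The works [3, 4], and the extension [5] to leakage and delayed inhibition, give sufficient observation times. For Hawkes processes, [12] gives a pairwise detection algorithm, and [9] gives a lower bound logarithmic in the number of nodes. We know of no earlier lower bound of the present kind.

Several ingredients are borrowed. Extrapolation goes back to Richardson [13], and its combination with locality of a generator is used in Hamiltonian learning [15]. The faster signature of shorter synaptic paths is exploited in [17]. The exponent $2+2/r$ is the classical one for pointwise estimation of a function of two variables with $r$ derivatives. The difficulty here is to produce the corresponding perturbation with a network, without leaving a larger trace elsewhere in the two trains.

Section 2 defines the model. Section 3 analyzes the two-window estimator. Section 4 shows that a hub can imitate an arbitrary controller, and Section 5 deduces the sharpness of (1). Sections 6 and 7 give the upper and lower bounds for $r$ sparse layers. Section 8 concludes.

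## 2 The Model and the Sparsity Classes

A network consists of a finite set $I$, weights $w^{l\to k}$ with $w^{k\to k}=0$, rate functions $\phi_k$, and an arbitrary initial vector of potentials $\mathbf u(0)$. Neuron $k$ fires with intensity $\phi_k(u_k(t-))$. Its spike applies the map $\Theta_k$, which sets $u_k=0$ and adds $w^{k\to l}$ to every other $u_l$. We write $N^k$ for its counting measure, $\mathcal V^k=\{l:w^{l\to k}\ne0\}$ for its set of parents, and $\mathcal F_t$ for the full history.

**Assumption 1.** Every $\phi_k$ is non-decreasing with values in $[\alpha,\beta]$, where $\alpha>0$. Moreover, $|\phi_k(w^{l\to k})-\phi_k(0)|\ge\delta>0$ for all $l\in\mathcal V^k$.

Fix distinct neurons $i,j$ and write $w=w^{j\to i}$. The *distance* of a neuron is the length of a shortest directed path from it to $\{i,j\}$. Among the networks satisfying Assumption 1, we consider the following decreasing classes:

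- $\mathfrak N_0$ consists of those with $|\mathcal V^i|\le d$.
- $\mathfrak N_r$, for $r\ge1$, consists of those with $|\mathcal V^k|\le d$ for every $k$ at distance less than $r$.

The networks of [3, 4] belong to all these classes.

Let $T_r(\epsilon)$ be the infimum of the times $T$ for which some classifier, based on $N^i$ and $N^j$ on $[0,T]$, returns $\operatorname{sign}w\in\{-1,0,1\}$ with probability at least $1-\epsilon$ for every network in $\mathfrak N_r$. The classifier knows $\alpha,\beta,\delta,d$ and $r$. Throughout, $\epsilon\le1/8$. **In all proofs we rescale time so that $\beta=1$, $\alpha=s$ and $\delta=\tau$.**

We use three standard tools; see [2] for point processes and [16, Chapter 2] for testing.

**Coupling.** Construct each train by thinning its own Poisson measure. The train then contains a Poisson process of rate $s$ and is contained in one of rate $1$. These bounding processes are independent across neurons. Two systems with intensities $\lambda_k,\lambda'_k$, built from the same measures, satisfy

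$$
\mathbb P(\text{they differ on }[0,T])\le \mathbb E\sum_k\int_0^T|\lambda_k-\lambda_k'|\,dt, \tag{2}
$$

where both intensities are evaluated along the first system.

**Relative entropy.** Suppose that the observed trains have intensities $\lambda_k$ under $P$ and $\lambda'_k$ under $P'$ in their own filtration, bounded above and away from zero. Up to a bounded stopping time $S$,

$$
\mathrm{KL}(P\,\|\,P')\le \mathbb E_P\sum_k\int_0^S\frac{(\lambda_k-\lambda'_k)^2}{\lambda'_k}\,dt. \tag{3}
$$

The two errors of any test sum to at least $1-\mathrm{TV}$. Also $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.

**Filtering.** Suppose that a finite hidden state $\omega$ moves with generator $Q_t$. Each observed neuron $k$ fires at rate $\lambda_k(\omega)$ and sends $\omega$ to $\Theta_k\omega$. All rates may depend on the observed past. If $\pi$ is the conditional law of $\omega$, the observed intensities are $\langle\pi,\lambda_k\rangle$. With $\Lambda=\sum_k\lambda_k$, between observed spikes we have

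$$
\dot\pi=\pi Q_t-\pi\Lambda+\langle\pi,\Lambda\rangle\pi, \tag{4}
$$

where $\pi\Lambda$ is a pointwise product. At a spike of $k$, the law $\pi$ becomes $J_k\pi$, defined by

$$
\langle J_k\pi,f\rangle=\frac{\langle\pi,\lambda_k\,f\circ\Theta_k\rangle}{\langle\pi,\lambda_k\rangle}. \tag{5}
$$

## 3 The Two-Window Spike-Triggered Estimator

### 3.1 Sampling Scheme

We modify the scheme of [3] by giving its two windows different widths:

$$
\Delta_2=\frac{\tau}{16d},\qquad \Delta_1=s\Delta_2 .
$$

Let $\sigma_1$ be the first spike of $i$, and let $\sigma_{k+1}$ be its first spike after $\sigma_k+1$. Define three events:

- $\mathcal B_k$: neuron $i$ fires in $(\sigma_k,\sigma_k+\Delta_2]$.
- $\mathcal C_k$: neuron $j$ fires in $(\sigma_k,\sigma_k+\Delta_1]$.
- $\mathcal D_k$: $\mathcal C_k$ occurs, and $i$ fires within time $\Delta_2$ after the first such spike of $j$.

### 3.2 Probabilistic Bounds

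**Lemma 1 (Conditional Estimates).** In $\mathfrak N_0$ we have $\mathbb P(\mathcal C_k\mid\mathcal F_{\sigma_k})\ge s\Delta_1/2$, and

$$
\big|\mathbb P(\mathcal B_k\mid\mathcal F_{\sigma_k})-\phi_i(0)\Delta_2\big|\le\frac{\tau\Delta_2}{16},\qquad
\big|\mathbb P(\mathcal D_k\mid\mathcal C_k,\mathcal F_{\sigma_k})-\phi_i(w)\Delta_2\big|\le\frac{\tau\Delta_2}{8}.
$$

*Proof.* The first bound follows from $1-e^{-s\Delta_1}\ge s\Delta_1/2$.

Start from any state with $u_i=v$, and couple $i$ with a Poisson process of rate $\phi_i(v)$. The events that they fire within time $\Delta_2$ can differ only if a dominating point of a parent precedes a dominating point of $i$ in this window. That has probability at most $d\Delta_2^2/2$. Hence the firing probability is within $(d+1)\Delta_2^2/2\le\tau\Delta_2/16$ of $\phi_i(v)\Delta_2$. Taking $v=0$ gives the estimate for $\mathcal B_k$.

On $\mathcal C_k$, we have $u_i=w$ just after the spike of $j$, unless another parent of $i$ fired earlier in the window. This exception has probability at most $d\Delta_1^2/2$. Its conditional probability given $\mathcal C_k$ is therefore at most $d\Delta_1/s=\tau/16$. From any state, both the firing probability and $\phi_i(w)\Delta_2$ lie in $[0,\Delta_2]$. So the exception adds at most $\tau\Delta_2/16$ to the error. ∎

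**Proposition 1 (Sufficient Time).** For all $d\ge1$ and $s,\tau\in(0,1)$, with an absolute constant $C$,

$$
T_0(\epsilon)\le C\,\frac{d^2}{\beta s^3\tau^4}\log\frac1\epsilon .
$$

*Proof.* Take $n=\lceil C'\log(1/\epsilon)/(\tau^2\Delta_2)\rceil$ with $C'$ large. Let $\hat B$ be the frequency of $\mathcal B_k$ in the first $n$ trials. Let $\hat D$ be the frequency of $\mathcal D_k$ in the first $n$ trials where $\mathcal C_k$ occurs.

In either sequence, the success probability given the previous outcomes lies in the interval given by Lemma 1. By binomial domination and Bernstein's inequality, each frequency is within $\tau\Delta_2/16$ of its interval, except with probability $2e^{-cn\tau^2\Delta_2}\le\epsilon/3$. Then

$$
\left|\frac{\hat D-\hat B}{\tau\Delta_2}-\frac{\phi_i(w)-\phi_i(0)}{\tau}\right|\le\frac5{16},
$$

so the thresholds $\pm1/2$ return $\operatorname{sign}w$.

The first $m=\lceil4n/(s\Delta_1)\rceil$ trials contain $n$ occurrences of $\mathcal C_k$, except with probability $e^{-n/4}$. Each gap between triggers is conditionally dominated by $1$ plus an exponential variable of rate $s$. These trials therefore end by time $3m/s$, except with probability $e^{-cm}$. The last two probabilities sum to at most $\epsilon/3$, and $3m/s$ has the stated order. ∎

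### 3.3 Comparison with the Single-Window Estimates

For a common window $\Delta$ and $w=0$, Lemma 2 and Corollary 2 of [3] assert the almost sure bound

$$
\mathbb P(\mathcal D_k\mid\mathcal C_k,\mathcal F_{\sigma_k})\le\phi_i(0)\Delta+2d\Delta^2,
$$

with no dependence on $s$ in the error term. This does not hold as stated, because a spike of $j$ carries information about the parents of $i$.

For example, let a Poisson neuron of rate $1$ be the only parent of both $i$ and $j$, with weight $1$. Let $\phi_i=\phi_j$ equal $s$ on $u\le0$ and $1$ on $u>0$. Consider a trigger at which $u_j=0$, an event of positive probability. In the limit $s\to0$, neuron $j$ can fire only after the common parent, which also excites $i$. The limiting conditional probability is thus at least $e^{-\Delta}(1-e^{-\Delta})$. At $\Delta=1/10$ this exceeds $0.08$, while the asserted bound tends to $0.02$.

The factor $s$ in $\Delta_1$ controls this effect. Shortening only the first window preserves the law (1).

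## 4 Hidden Hubs as Controllers

A *driven network* is a finite set $I_0$ of neurons, some of which are called driven. A driven neuron $k$ has intensity $\lambda_k(t)\in[s,3/4]$, which is an arbitrary Borel function of $t$ and of the spikes of $I_0$ before $t$. The other neurons follow Section 2, have their parents in $I_0$, and satisfy Assumption 1.

The next lemma turns a driven network into an ordinary one. The idea of generating an algebra from filters that separate histories comes from [1, 11], and universality under feedback appears in [10]. Here the filters must be built from noisy neurons without leak that satisfy Assumption 1.

**Lemma 2 (Realization).** Let $s,\tau\le1/8$ and $T,\eta>0$. Every driven network extends to a finite network satisfying Assumption 1, in which the law of the trains of $I_0$ on $[0,T]$ is within total variation $\eta$ of the original law. The undriven neurons of $I_0$ keep their parents, incoming weights, rate functions and initial potentials.

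*Proof.* Run the driven network. A *signal* is a Borel function of $t\in[0,T]$ and of the spikes of $I_0$ before $t$. We may attach finite acyclic families of new neurons that satisfy Assumption 1, start at potential zero, and send no synapses to $I_0$.

Let $\mathcal R$ consist of the integrable signals $f$ for which $\int_0^tf$ can be approximated, uniformly in $t$ and in probability, by linear combinations of counting processes of attached neurons. This is a closed linear subspace of $L^1(dt\otimes\mathbb P)$. Averaging parentless Poisson neurons shows that it contains the constants. We first prove that it contains all bounded signals.

*Step 1: filters.* Let $f\in\mathcal R$ satisfy $f\ge f_0>0$. Let $X(t)$ be either $\int_0^tf$ or $\int_0^tf+N^k(0,t]$, with $k\in I_0$. For $m\in\{1/2,3/4\}$, we claim that $\mathcal R$ contains

$$
Z_m^X(t)=e^{-mt-X(t-)}+\int_0^t m\,e^{-ma-[X(t-)-X(t-a)]}\,da .
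$$

For $0<\theta\le1/4$, define

$$
\psi(u)=\begin{cases}1/4,&u<0,\\ 3/8,&u=0,\\ m+\theta(1-e^{-u}),&u>0.\end{cases}
$$

This function satisfies Assumption 1 for any incoming weights. Consider a fictitious neuron with intensity $\psi(X(t-)-X(L))$, where $L$ is its last spike before $t$, or $0$ if there is none. This intensity lies in $[m,m+\theta]$. Given $X$, the train therefore agrees with a Poisson process of rate $m$ with probability at least $1-\theta T$. Its conditional mean intensity $\bar\lambda$ consequently satisfies

$$
|\bar\lambda-m-\theta(1-Z_m^X)|\le\theta^2T. \tag{6}
$$

The average count of many conditionally independent copies converges to $\int_0^t\bar\lambda$. The convergence is uniform, since the counts are monotone and the limit is continuous.

Fix the number of copies. Replace $X$ by an approximating linear combination of counts, and use its coefficients as synaptic weights. Along a fictitious trajectory, the argument of $\psi$ is positive, and $\psi$ is continuous there. By (2) and bounded convergence, the resulting attached neurons agree with the fictitious ones with probability tending to one. Hence $\bar\lambda\in\mathcal R$. Dividing (6) by $\theta$ and letting $\theta\to0$ proves the claim.

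*Step 2: products.* Let $f\in\mathcal R$ be bounded with $f\ge f_0>0$, and take $X=n\int f$. In $n(Z^X_{3/4}-Z^X_{1/2})$, the terms outside the integrals contribute at most $nte^{-nf_0t}$ in absolute value. Substituting $a=b/n$ in the integrals shows that

$$
n(Z^X_{3/4}-Z^X_{1/2})\longrightarrow\frac1{4f}
$$

boundedly, at every Lebesgue point $t>0$ of $f$. Thus $1/f\in\mathcal R$.

For any bounded $f\in\mathcal R$, apply this to $1+\theta f$ with $\theta$ small. Since $\theta^{-2}[(1+\theta f)^{-1}-1+\theta f]\to f^2$, the bounded elements of $\mathcal R$ form an algebra.

*Step 3: separation.* For $X(t)=t$, the signal $Z^X_m$ is strictly decreasing, so it determines $t$. For $X(t)=nt+N^k(0,t]$ with $n\ge1$, it equals $\int e^{-na}\mu(da)$. Here $\mu$ has density $me^{-ma-N^k(t-a,t)}$ on $(0,t)$ and an atom at $t$. These moments determine $\mu$, and hence the spikes of $k$ before $t$.

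The algebra therefore contains countably many Borel functions separating the points of the standard Borel space of times and histories. Such a family generates the Borel $\sigma$-field. By the functional monotone class theorem, $\mathcal R$ contains every bounded signal.

*Step 4: feedback.* Give a driven neuron $k$ initial potential zero and the rate function

$$
\phi_k(u)=\begin{cases}\min\{3/4,\max\{s,1+u\}\},&u<0,\\ 7/8,&u=0,\\ 1,&u>0.\end{cases}
$$

This also satisfies Assumption 1 for any weights. The desired potential is $v=\lambda_k-1<0$. With $L$ the last spike of $k$ before $t$, or $0$, put

$$
v_n(t)=\int_L^t ne^{-n(t-a)}v(a)\,da .
$$

Then $v_n<0$, and $v_n\to v$ almost everywhere. Moreover $v_n(t)=\int_L^tf_n$, where $f_n=n(v-v_n)$ is a bounded signal.

Approximate $\int_0^tf_n$ by a combination $Y(t)$ of attached counts, and use its coefficients as the incoming weights of $k$. Along the driven trajectory, the resulting intensity is $\phi_k(Y(t-)-Y(L))$. Since $\phi_k$ is continuous on $u<0$, this is arbitrarily close to $\lambda_k$ in $L^1(dt\otimes\mathbb P)$ if we choose first $n$ and then $Y$. Do this for every driven neuron and apply (2). ∎

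## 5 Sharpness of the Quartic Scaling Law

**Theorem 1 (Sparse Target).** There are absolute constants $c,C>0$ such that, for $d\ge3$ and $s,\tau,\epsilon\in(0,1/8]$,

$$
c\,\frac{d^2}{\beta s^3\tau^4}\log\frac1\epsilon\;\le\;T_0(\epsilon)\;\le\;C\,\frac{d^2}{\beta s^3\tau^4}\log\frac1\epsilon .
$$

*Proof.* The upper bound is Proposition 1. For the lower bound, we construct a network without the synapse that imitates it exactly, except when $j$ fires very soon after $i$.

*The target.* Besides $i$ and $j$, take a set $E$ of $d-2$ excitatory neurons and an inhibitory Poisson neuron $g$ of rate $1$. All potentials start at zero. Under hypothesis $\vartheta\in\{0,1\}$, the weights onto $i$ are $\vartheta$ from $j$, $W$ from each neuron of $E$, and $-W^2$ from $g$. Let $\phi_i$ take the values

$$
s,\quad \tfrac12,\quad \tfrac12+\tau,\quad 1
\qquad\text{on}\qquad(-\infty,0),\quad\{0\},\quad(0,W),\quad[W,\infty).
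$$

A *cycle* starts at time $0$ and at each spike of $i$. As long as fewer than $W$ spikes have occurred in total, the rate of $i$ follows this rule:

- It is $s$ if $g$ has fired in the current cycle.
- Otherwise it is $1$ if a neuron of $E$ has fired in the cycle. We then call $i$ *excited*.
- Otherwise it is $\frac12+\vartheta\tau$ if $j$ has fired in the cycle, and $\frac12$ if not.

We calculate with this rule at all times. On a fixed horizon, the resulting error in total variation vanishes as $W\to\infty$.

We reveal the train of $g$ to the observer. A cycle is *active* until $g$ fires. In its inactive part, both hypotheses give $j$ rate $2s$ and each neuron of $E$ rate $1/4$, so the observed intensities agree. It remains to specify the active part.

Let $q$ be the conditional probability that $i$ is not excited. Suppose that $E$ has total rate $\rho'$, and that excitation raises the combined rate of $i$ and $j$ by $\gamma$. Then (4) reads

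$$
\dot q/q=-\rho'+\gamma(1-q). \tag{7}
$$

*The law $P_1$.* Let $j$ be Poisson of rate $2s$, and let each neuron of $E$ be Poisson of rate $1/4$. The total rate of $E$ is $\rho=(d-2)/4$.

Write the observed intensity of $i$ as $1-y/2$. Before the first spike of $j$ in the cycle, $y=q$. After it, $y=(1-2\tau)q$. Thus $y$ starts at $1$, is multiplied by $1-2\tau$ at that spike, and satisfies

$$
\dot y/y=\begin{cases}-\rho+(1-y)/2&\text{before it},\\ -\rho-\tau+(1-y)/2&\text{after it}.\end{cases} \tag{8}
$$

We regard $y$ as a function of the observed history under both hypotheses.

The solution of the first equation in (8) is decreasing. Since $\rho\ge1/4$, it satisfies $\dot y\le-\rho/2$ while $y\ge7/8$. It therefore reaches $1-8s\tau$ at a cycle age

$$
t_0\le16s\tau/\rho .
$$

*The law $P_0$.* Now $j$ and the neurons of $E$ are driven, and the total rate of $E$ is shared equally. From here on, $q$ denotes the filter under $P_0$.

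1. Before age $t_0$, if $j$ has not fired in the cycle, use the rates of $P_1$. Then $q=y$.

2. From age $t_0$ on, if $j$ has not fired in the cycle, give $E$ total rate $\rho+4s\tau$. Give $j$ the rate
$$
2s(1-2\tau)\ \text{ if $i$ is not excited},\qquad 2s+\frac{4s\tau y}{1-y}\ \text{ if $i$ is excited}.
$$
These rates differ by $4s\tau/(1-y)$, so $q=y$ still solves (7). The observed intensity of $j$ is then exactly $2s$. By (5), its spike multiplies $q$ by $1-2\tau$, which preserves $q=y$.

3. After its first spike in the cycle, give $j$ rate $2s$. Give $E$ total rate $2\rho+\tau$ until $q=y$, and $\rho+\tau$ from then on. By (7) and (8), equality persists once reached.

Since $1-y\ge8s\tau$ in the second case, all driven rates lie in $[s,3/4]$.

*The entropy.* The observed intensities differ only after a first spike of $j$ at an age less than $t_0$. Under $P_1$, each cycle has such a spike with probability at most $2st_0\le32s^2\tau/\rho$. Just after it, $\log(q/y)=-\log(1-2\tau)\le3\tau$. While $q>y$,

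$$
\frac d{dt}\log\frac qy=-\rho-\frac{q-y}2\le-\rho .
$$

The discrepancy therefore lasts at most $3\tau/\rho$. During it, the two intensities of $i$ are at least $1/2$ and differ by $(q-y)/2\le\tau$. By (3), each cycle contributes at most $192s^2\tau^4/\rho^2$ in conditional expectation.

Because $g$ has rate $1$, the expected active time in $[0,T]$ equals the expected number of inactive periods begun. These periods end at rate $s$, so this number is at most $1+sT$. Neuron $i$ has rate at most $1$ when active and $s$ when inactive. Hence the expected number of cycles is at most $2+2sT$. Using $\rho\ge\max\{1/4,d/12\}$, we obtain

$$
\mathrm{KL}(P_1\,\|\,P_0)\le\frac{384(1+sT)s^2\tau^4}{\rho^2}\le0.03+C\,\frac{s^3\tau^4}{d^2}\,T .
$$

By Lemma 2 and the limit $W\to\infty$, both laws are limits in total variation of laws from $\mathfrak N_0$ with $w=\vartheta$. A classifier with error at most $\epsilon$ thus forces $2\epsilon\ge\frac12e^{-\mathrm{KL}}$. Since $\log(1/(4\epsilon))-0.03\ge\frac14\log(1/\epsilon)$, the result follows. ∎

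**Remark 1.** Under $P_1$, the network is a star with independent Poisson inputs, like those simulated in [3, Section 7]. Hubs are needed only for the competing explanation of the data.

## 6 Extrapolation of Order $r$

Fix $r\ge1$. Choose a polynomial $K$ on $[0,1]$ with $\int_0^1K=1$ and $\int_0^1x^mK(x)\,dx=0$ for $1\le m<r$. Put $K_\Delta(t)=\Delta^{-1}K(t/\Delta)\mathbf 1_{(0,\Delta]}(t)$. Weighting by this kernel is a continuous form of Richardson extrapolation.

**Lemma 3 (Extrapolation Bias).** In $\mathfrak N_r$, for every state $\mathbf u$ and every bounded function $f$ of $(u_i,u_j)$,

$$
\left|\int K_\Delta(t)\,\mathbb E_{\mathbf u}f(\mathbf u(t))\,dt-f(\mathbf u)\right|\le C_{r,d}\,\Delta^r\|f\|_\infty .
$$

*Proof.* The generator is $\mathcal Lg=\sum_k\phi_k(u_k)(g\circ\Theta_k-g)$. Suppose that $g$ depends only on potentials at distance at most $m<r$. Only neurons at distance at most $m+1$ contribute to $\mathcal Lg$, and there are at most $2(d+1)^r$ of them. Moreover, $\mathcal Lg$ depends only on their potentials. By induction, $\|\mathcal L^rf\|_\infty\le C_{r,d}\|f\|_\infty$. Taylor's formula for the semigroup and the moment conditions on $K$ give the result. ∎

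**Proposition 2 (Sufficient Time with $r$ Sparse Layers).** For all $r,d\ge1$ and $s,\tau\in(0,1)$,

$$
T_r(\epsilon)\le C_{r,d,s,\epsilon}\,\beta^{-1}\tau^{-2-2/r}.
$$

*Proof.* Use the triggers of Section 3 and a width $\Delta\le1/2$. Define

$$
\hat B_k=\int K_\Delta(t-\sigma_k)\,N^i(dt),\qquad \hat C_k=\int K_\Delta(t-\sigma_k)\,N^j(dt),
$$

$$
\hat D_k=\iint K_\Delta(t-\sigma_k)K_\Delta(t'-t)\,N^i(dt')\,N^j(dt).
$$

Put $\mu_k=\phi_j(u_j(\sigma_k))\ge s$. Up to $O(\Delta^r)$, the conditional means of these variables given $\mathcal F_{\sigma_k}$ are $\phi_i(0)$, $\mu_k$ and $\mu_k\phi_i(w)$. The first two statements follow directly from Lemma 3. For the third, apply the lemma just after each spike of $j$, and then apply it to $f(\mathbf u)=\phi_j(u_j)\phi_i(u_i+w)$.

We have $|\hat D_k|\le C\Delta^{-2}\Pi\Pi'$, where $\Pi,\Pi'$ are independent Poisson variables of mean $2\Delta$. So its conditional second moment is $O(\Delta^{-2})$, and the same bound holds for $\hat B_k$ and $\hat C_k$.

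Let bars denote averages over $n$ trials. By orthogonality of martingale increments and Chebyshev's inequality, with probability at least $1-\epsilon/2$,

$$
|\bar B-\phi_i(0)|+|\bar C-\bar\mu|+|\bar D-\bar\mu\phi_i(w)|\le C\left(\Delta^r+\frac1{\Delta\sqrt n}\right).
$$

Take $\Delta=c\tau^{1/r}$ with $c$ small, and then $n=\lceil C'\tau^{-2}\Delta^{-2}\rceil$ with $C'$ large. The statistic $\bar D/\bar C-\bar B$ is then within $\tau/3$ of $\phi_i(w)-\phi_i(0)$. By Markov's inequality, the trials end by time $4n/(s\epsilon)$ with probability at least $1-\epsilon/2$. ∎

## 7 The Limit of Extrapolation

We now show that Proposition 2 is sharp. A hub at distance $r$ can change the conditional law of the potentials by about $h^r$ in time $h$. We use this to repair, in time of order $\tau^{1/r}$, the error caused by each observed spike. A repair is visible at leading order only if another observed spike interrupts it.

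In this section, constants depend only on $r$ and $s$.

### 7.1 The Two Networks

Let $\mathcal Z=\{0,1\}\times\{0,1,2\}$. For each of its five nonzero elements $\zeta=(\zeta_i,\zeta_j)$, take a Poisson neuron $p^\zeta$ of rate $s$ and a chain

$$
a_0^\zeta\to a_1^\zeta\to\dots\to a_{r-1}^\zeta
$$

with unit weights. For $k\ge1$, put $o_k^\zeta=1$ if $a_k^\zeta$ has positive potential, and $o_k^\zeta=0$ otherwise. Its rate is $1$ in the first case and $s$ in the second.

Both $p^\zeta$ and $a_{r-1}^\zeta$ have weight $W\zeta_i$ onto $i$ and weight $W\zeta_j$ onto $j$. Finally, $w^{i\to j}=1$ and $w^{j\to i}=\vartheta\in\{0,1\}$. The in-degrees of $i$ and $j$ are at most $7$ and $9$. Their rate functions are

$$
\phi_i(u)=\begin{cases}1/4,&u\le0,\\ 1/4+\tau,&0<u<W,\\ 1/2,&u\ge W,\end{cases}
\qquad
\phi_j(u)=\begin{cases}\frac12-\frac1{4(1+\max\{u,0\})},&u<W,\\ 3/4,&W\le u<2W,\\ 1,&u\ge2W.\end{cases}
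$$

Assumption 1 holds for these neurons when $s,\tau\le1/8$. Start with $u_i=\vartheta$ and $u_j=0$. Start the neurons $a_k^\zeta$, $k\ge1$, at independent uniform potentials in $\{0,1\}$. A random start is permitted, because a uniform error bound also holds for mixtures.

Let $n$ be the number of spikes of $i$ since the last spike of $j$, or since time $0$. Put

$$
x=\min\{1,\lfloor u_i/W\rfloor\},\qquad y=\min\{2,\lfloor u_j/W\rfloor\},\qquad z=(x,y).
$$

As in Section 5, we work in the limit $W\to\infty$. A spike of $p^\zeta$ or $a_{r-1}^\zeta$ then adds $\zeta$ to $z$, with saturation. A spike of $i$ resets $x$, and a spike of $j$ resets $y$. The rates are

$$
\lambda_i^\vartheta(n)=\frac{1+x}4+\vartheta\tau\mathbf 1_{\{n=0,\,x=0\}},\qquad
\lambda_j(n)=\Big(\frac12-\frac1{4(n+1)}\Big)\mathbf 1_{\{y=0\}}+\frac34\mathbf 1_{\{y=1\}}+\mathbf 1_{\{y=2\}} .
$$

We also write $\lambda_j^0=\lambda_j^1=\lambda_j$, and omit $n$ when it has its current value.

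The hidden state is $\omega=(o,z)$, where $o=(o_1,\dots,o_{r-1})$ and $o_k\in\{0,1\}^5$. Let $\pi^\vartheta$ be its filter under the law $P_\vartheta$ defined next.

Under $P_1$, every $a_0^\zeta$ is Poisson of rate $2s$. Let $Q$ be the resulting hidden generator. Under $P_0$, the neuron $a_0^\zeta$ is driven with rate $2s+v_t(\omega,\zeta)$, where $|v_t|\le s$ and $v_t$ depends on the observed past. In (4), this replaces $\pi^0Q$ by $\pi^0Q+b$, where

$$
b=\sum_{\omega,\zeta}\pi^0(\omega)\,v_t(\omega,\zeta)\,(\mathbf 1_{\omega^\zeta}-\mathbf 1_\omega) \tag{9}
$$

and $\omega^\zeta$ is the state after a spike of $a_0^\zeta$.

The driven neurons are at distance $r$, and the neurons added by Lemma 2 are farther away. So both laws are limits in total variation of mixtures of laws from $\mathfrak N_r$ with $w=\vartheta$.

### 7.2 Lower Bounds for the Filter

**Lemma 4 (Available Mass).** There is $s_r\in(0,1/8]$ such that the following holds for $s\le s_r$. For every control, every observed history, and all $o$ and $\zeta\neq 0$,

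$$
\pi^0_t(o,0)\ge c,\qquad \pi^0_t(o,\zeta)\ge c\min\{1,t-L\},
$$

where $L$ is the time of the last observed spike, or $0$.

*Proof.* Define

$$
\Phi(\omega)=2^x\,4^{\mathbf 1_{\{y>0\}}}\prod_{k,\zeta}2^{(r+3-k)o_k^\zeta},
\qquad q(\omega)=\frac{\pi^0(\omega)}{\langle\pi^0,\Phi\rangle}\le\pi^0(\omega).
$$

A spike of a neuron with $o_k^\zeta=1$ at least halves $\Phi$. The other hidden spikes have total rate at most $5(r+3)s$, and each multiplies $\Phi$ by at most $2^{r+2}$. Also $\Lambda(z)-\Lambda(0)\ge\frac14\mathbf 1_{\{z\ne0\}}$. With $C_r=5(r+3)2^{r+2}$, it follows that

$$
Q_t\Phi-(\Lambda-\Lambda(0))\Phi\le\Big(C_rs-\tfrac14\mathbf 1_{\{\omega\ne0\}}\Big)\Phi .
$$

Between observed spikes, (4) therefore gives

$$
\frac d{dt}\log q(0)\ge\frac{1-q(0)}4-2C_rs .
$$

For $s\le s_r:=1/(32C_r)$, this is positive whenever $q(0)\le1/2$.

For $k=i,j$ we have $\lambda^0_k\,\Phi\circ\Theta_k\le(\lambda^0_k|_{z=0})\,\Phi$. By (5), an observed spike cannot decrease any $q(o,0)$. Hence $q(0)\ge c$ at all times.

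If one hidden spike leads from $\omega$ to $\omega'\ne\omega$, then $\dot q(\omega')\ge sq(\omega)-Cq(\omega')$ between observed spikes. Every $(o,0)$ can be reached from $0$ without leaving $\{z=0\}$, by setting its bits from level $r-1$ downwards. Induction along these paths, with the uniform initial law, gives $q(o,0)\ge c$. Finally, a spike of $p^\zeta$ leads from $(o,0)$ to $(o,\zeta)$. Integrating the same inequality from time $L$ gives the second bound. ∎

### 7.3 Steering the Filter

For $1\le k\le r$, let $U_k$ consist of the functions of $\omega$ that

- depend only on $(o_m)_{m\ge k}$ on the set $\{z=0\}$, and
- depend only on $z$ and $(o_m)_{m\ge k-1}$ on the set $\{z\ne0\}$.

Let $U_{r+1}$ be the constants. Thus $U_1$ contains all functions, and $U_r$ contains all functions of $z$. Hidden spikes never leave $\{z\ne0\}$, so the chain structure gives $QU_k\subset U_{k-1}$ for $k\ge2$. For $k\le r$, the space $U_k$ is preserved by multiplication by functions of $z$ and by composition with $\Theta_i$ or $\Theta_j$.

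For a signed measure $\mu$ and $0<h\le1$, put

$$
|\mu|_k=\sup\{|\langle\mu,f\rangle|:f\in U_k,\ \|f\|_\infty\le1\},\qquad
\|\mu\|_h=\sum_{k=1}^rh^{r-k}|\mu|_k .
$$

Then $|\cdot|_1$ is the $\ell^1$ norm, and

$$
\|\mu\|_h\le r|\mu|_1,\qquad \|\mu Q\|_h\le\frac Ch\|\mu\|_h,\qquad \|\mu e^{tQ}\|_h\le C\|\mu\|_h\quad(0\le t\le h). \tag{10}
$$

The next lemma is a small-time controllability estimate. Its scaling is familiar from linear control theory [14]. We also need to keep the $z$-marginal on a prescribed path.

**Lemma 5 (Steering).** Fix a smooth $\chi:[0,1]\to[0,1]$ equal to $1$ on $[0,2/3]$ and to $0$ near $1$. For $0<h\le1$ and every $\mu$ of mass zero, there are smooth curves $\bar e,b$ on $[0,h]$, linear in $\mu$, such that

$$
\dot{\bar e}=\bar eQ+b,\qquad \bar e(0)=\mu,\qquad\bar e(h)=0,\qquad\|\bar e(t)\|_h\le C\|\mu\|_h,
$$

and

$$
\langle\bar e(t),f\rangle=\chi(t/h)\langle\mu e^{tQ},f\rangle\quad\text{for every function $f$ of $z$}. \tag{11}
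$$

Moreover, for $s\le s_r$ there is $c_0>0$ with the following property. If $\|\mu\|_h\le c_0h^r$, then $b$ can be realized in (9) with $|v|\le s$, from any starting time until the next observed spike.

*Proof.* Let $V_k=U_{k+1}^\perp$. Then $0=V_0\subset\dots\subset V_r$, the last space consists of all measures of mass zero, and $V_kQ\subset V_{k+1}$ for $k<r$. For $r\ge2$, let $B$ be the annihilator of the functions independent of $o_1$. For $r=1$, let $B=V_1$. We claim that

$$
V_{k+1}\subset V_k+V_kQ+B\qquad(0\le k<r). \tag{12}
$$

The case $k=0$ is immediate. For $k\ge1$, let $f$ annihilate the right side. Then $f,Qf\in U_{k+1}$, and $f$ is independent of $o_1$. We must show that $f\in U_{k+2}$.

On $\{z\ne0\}$, if $k\ge2$, switching on $o_{k-1}^\zeta$ changes $Qf$ by $1-s$ times the increment of $f$ obtained by setting $o_k^\zeta=1$. This change must vanish, so $f$ is independent of $o_k$ on that set. For $k=1$ this is already known. Thus $f$ depends nowhere on $o_1,\dots,o_k$.

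On $\{z=0\}$, switching on $o_k^\zeta$ now changes $Qf$ by $1-s$ times the increment of $f$ at a spike of $a_k^\zeta$. This increment must also vanish. If $k<r-1$, then $f$ is independent of $o_{k+1}$ on $\{z=0\}$. If $k=r-1$, then $f$ is a function of $z$ with $f(\zeta)=f(0)$ for every $\zeta$. In both cases $f\in U_{k+2}$, which proves (12).

Apply (12) to a basis adapted to the spaces $V_k$. This gives linear maps on $V_r$, independent of $h$, with

$$
\xi=A\xi+(\Gamma\xi)Q+R\xi .
$$

Here $A$ and $\Gamma$ send $V_{k+1}$ into $V_k$. The map $R$ takes values in $B$ and preserves every $V_k$. Since the seminorm $|\cdot|_k$ has kernel $V_{k-1}$,

$$
\|A\xi\|_h+\|\Gamma\xi\|_h\le Ch\|\xi\|_h,\qquad \|R\xi\|_h\le C\|\xi\|_h .
$$

Set

$$
F(t)=h^{-1}\chi'(t/h)\,\mu e^{tQ},\qquad G=\sum_{m=0}^{r-1}(A+\Gamma\partial_t)^mF .
$$

Because $(A+\Gamma\partial_t)^r=0$, we have $G=F+AG+\Gamma\dot G$. Define

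$$
\bar e=\chi(t/h)\,\mu e^{tQ}+\Gamma G,\qquad b=RG .
$$

Then $\dot{\bar e}-\bar eQ=F+\Gamma\dot G-(\Gamma G)Q=RG$. The curve $G$ vanishes on $[0,h/2]$ and near $h$, which gives the endpoint values. By (10), $\|G\|_h\le C\|\mu\|_h/h$. This gives the bound on $\bar e$, as well as $\|b\|_h\le C\|\mu\|_h/h$. Equation (11) holds because $\Gamma G\in V_{r-1}=U_r^\perp$.

It remains to realize $b$. If $r\ge2$, it has mass zero on every cube $\{0,1\}^5$ obtained by varying only $o_1$. It is therefore a combination of the edge differences $\mathbf 1_{\omega^\zeta}-\mathbf 1_\omega$ of these cubes. Choose the coefficients by a fixed linear rule on each cube. On $\{z=0\}$ they are bounded by $C|b|_1\le Cc_0$. On $\{z\ne0\}$ they are bounded by $C|b|_2\le Cc_0h$, because $U_2$ contains all functions vanishing on $\{z=0\}$. If $r=1$, write $b=\sum_\zeta b(\zeta)(\mathbf 1_\zeta-\mathbf 1_0)$, which uses only the state $0$.

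Define $v$ by dividing these coefficients by $\pi^0(\omega)$ and truncating to $[-s,s]$. Lemma 4 applies to this control. The coefficients vanish until time $h/2$ has passed without an observed spike. Hence the truncation never acts if $c_0$ is small enough. ∎

### 7.4 The Target Filter

We steer $\pi^0$ toward a signed measure $\pi^*=\pi^1+\kappa_n\pi^1$ of mass one, where $\kappa_n$ is linear. It is chosen to reproduce the intensities of $P_1$ both now and just after the next spike:

$$
\begin{aligned}
\langle\pi^*,\lambda_k^0(n)\rangle&=\langle\pi^1,\lambda_k^1(n)\rangle\qquad(k=i,j),\\
\langle\pi^*,\lambda_j(n)\lambda_i^0\rangle&=\langle\pi^1,\lambda_j(n)\lambda_i^1(0)\rangle,\\
\langle\pi^*,\lambda_i^0\lambda_j(n+1)\rangle&=\langle\pi^1,\lambda_i^1(n)\lambda_j(n+1)\rangle.
\end{aligned}\tag{13}
$$

Such a map exists with operator norm at most $C\tau(n+1)^2$. Indeed,

$$
\lambda_j(n+1)-\lambda_j(n)=\frac{\mathbf 1_{\{y=0\}}}{4(n+1)(n+2)} .
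$$

The conditions thus prescribe values of size $O(\tau(n+1)^2)$, linear in $\pi^1$, for the integrals of $\kappa_n\pi^1$ against

$$
1,\quad\lambda_i^0,\quad\lambda_j(n),\quad\lambda_i^0\lambda_j(n),\quad\lambda_i^0\mathbf 1_{\{y=0\}} .
$$

These five functions belong to the basis $\{1,\lambda_i^0\}\otimes\{1,\lambda_j(n),\mathbf 1_{\{y=0\}}\}$ of the functions of $z$. The inverse of its matrix is bounded uniformly in $n$. We take $\kappa_n\pi^1$ supported on $\{o=0\}$.

Put $e=\pi^0-\pi^*$. By (13), the observed intensities of $k$ under the two laws differ by $\langle e,\lambda_k^0\rangle$. This is at most $\|e\|_h$ in absolute value.

**Lemma 6 (Tracking Error).** Let $s\le s_r$, $h\le1$ and $\gamma:=\tau(n+1)^2\le1$.

1. Suppose that the current error $e_0$ satisfies $\|e_0\|_h\le c_0h^r$, and apply Lemma 5 with $\mu=e_0$. For a time $h$, or until an observed spike,
$$
\|e-\bar e\|_h\le Ch(\|e_0\|_h+\gamma).
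$$

2. An observed spike replaces $e$ by $e'+\eta$, where $\|e'\|_h\le C\|e\|_h$ and $|\eta|_1\le C\gamma$. The measure $\eta$ annihilates the constants and the two updated rates $\lambda_i^0,\lambda_j$.

*Proof.* Subtracting the filter equations gives $\dot e=eQ+b+\xi$, where

$$
\xi=-e\Lambda+\langle e,\Lambda\rangle\pi^0+\langle\pi^*,\Lambda\rangle e+O(\gamma),\qquad\Lambda=\lambda_i^0+\lambda_j .
$$

Since $\Lambda$ is a function of $z$, we have $\|\xi\|_h\le C(\|e\|_h+\gamma)$. Variation of constants, (10) and Gronwall's inequality prove the first statement.

At a spike of $k$, let $J_k^\vartheta$ be the update (5) under $P_\vartheta$, and let $\pi^*_+$ be the new target. Put $e'=J_k^0\pi^0-J_k^0\pi^*$ and $\eta=J_k^0\pi^*-\pi^*_+$. Then

$$
\langle e',f\rangle=\frac{\langle e,\lambda_k^0\,f\circ\Theta_k\rangle-\langle e,\lambda_k^0\rangle\langle J_k^0\pi^0,f\rangle}{\langle\pi^*,\lambda_k^0\rangle}.
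$$

The denominator is at least $1/4$ by (13), so the invariance of the spaces $U_m$ gives the bound on $e'$. Both terms of $\eta$ have mass one and are within $C\gamma$ of $J_k^1\pi^1$. Both assign intensity $1/4$ to the neuron that has just fired. By (13), they also assign the same intensity to the other neuron. ∎

### 7.5 The Minimax Observation Time

**Theorem 2 (Sparse Layers).** Fix $r\ge1$, $d\ge9$, $s\le s_r$ and $\epsilon\le1/8$. There are constants $c,C>0$, depending on $r,d,s,\epsilon$, such that for all sufficiently small $\tau$,

$$
c\,\beta^{-1}\tau^{-2-2/r}\le T_r(\epsilon)\le C\,\beta^{-1}\tau^{-2-2/r}.
$$

*Proof.* The upper bound is Proposition 2. For the lower bound, put $\ell=(M\tau)^{1/r}$, where $M$ is fixed below and $\tau$ is then taken small.

*The control.* Divide time into *blocks*, each made of *epochs*. At the start of a block, set $\nu=n+1$ and $h=\ell\nu^2$. These values stay fixed during the block. Each epoch applies Lemma 5 to the current error. It ends at the first observed spike, or after time $h$. The block ends with its first uninterrupted epoch.

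Let $S$ be the first time at which a block has contained $2r+4$ observed spikes, or $n+1$ exceeds $\log^2(1/\tau)$. After $S$, set $v=0$. Before $S$, we have $h\le1$ and $\tau(n+1)^2\le1$ for small $\tau$. Within a block, $n+1\le C\nu$.

*Admissibility.* Initially $\|e\|_h\le C_1\tau$. Suppose that this bound holds at the start of a block. There are at most $2r+4$ epochs in the block before $S$. Successive applications of Lemmas 5 and 6 give

$$
\|e\|_h\le C_2\tau\nu^2 \tag{14}
$$

throughout the block, with $C_2$ independent of $M$. Choose $M=C_2/c_0$. Then $C_2\tau\nu^2\le c_0h^r$, so each application ensures the hypothesis of the next.

At the end of the uninterrupted epoch, $\bar e=0$. Lemma 6 then gives $\|e\|_h\le Ch\tau\nu^2$. The next block has epoch length $h'\le Ch$, so it starts with

$$
\|e\|_{h'}\le C\tau\ell\nu^4 . \tag{15}
$$

This is at most $C_1\tau$ for small $\tau$. By induction, the control is admissible up to $S$.

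*The entropy.* By (3) and (14), the first block contributes at most $C\tau^2$. Consider a later block, and let $\bar\nu$ be the parameter of the preceding one. Then $\nu\le C\bar\nu$. Put $\theta=\tau\ell\bar\nu^4$, so that $h\tau\nu^2\le C\theta$.

- In the first epoch, (15) and Lemmas 5 and 6 give $\|e\|_h\le C\theta$.
- The second epoch, if there is one, starts from $e'+\eta$ with $\|e'\|_h\le C\theta$. Since $\eta$ annihilates both rates, $|\langle\eta e^{tQ},\lambda_k^0\rangle|\le Ch|\eta|_1\le C\theta$ for $t\le h$. By (10), (11) and Lemma 6, the intensities again differ by at most $C\theta$.
- A third epoch occurs with conditional probability at most $(2h)^2$. From then until the end of the block, (14) bounds the difference by $C\tau\nu^2$.

The conditional expected contribution of the block is therefore at most

$$
Ch(\theta^2+h^2\tau^2\nu^4)\le C\tau^2\ell^3\bar\nu^{10}.
$$

Every block after the first is preceded by an interval of length at least $\ell$ on which $n+1$ equals its parameter $\nu$. Summing over the blocks that begin before $T\wedge S$ gives

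$$
\ell\sum\nu^{10}\le\ell+\int_0^T(1+n_t)^{10}\,dt .
$$

The counter $n$ increases at rate at most $1/2$ and is reset at rate at least $1/4$. Poisson domination gives $P_1(n_t\ge m)\le(2/3)^m$. For the laws stopped at $T\wedge S$, we conclude that

$$
\mathrm{KL}(P_1\,\|\,P_0)\le C\tau^2(1+\ell^2T). \tag{16}
$$

*Removing the stopping time.* Take $T=c\tau^{-2}\ell^{-2}$. At most $1+T/\ell$ blocks begin by time $T$. An epoch is interrupted with conditional probability at most $2h\le2\ell\log^4(1/\tau)$. Also, the expected number of spikes of $i$ at which $n_{t-}\ge m$ is at most $T(2/3)^m$. Hence

$$
P_1(S\le T)\le\Big(1+\frac T\ell\Big)\big(2\ell\log^4(1/\tau)\big)^{2r+4}+T(2/3)^{\log^2(1/\tau)-2}.
$$

This tends to zero, because $T/\ell=O(\ell^{-2r-3})$.

The total variation distance on $[0,T]$ is at most the distance between the stopped laws plus $P_1(S\le T)$. By (16), it is at most $1/2$ when $c$ and $\tau$ are small. The errors of any test then sum to at least $1/2>2\epsilon$. Since both laws are limits of mixtures from $\mathfrak N_r$, we obtain $T_r(\epsilon)\ge T$. ∎

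**Remark 2.** Extrapolation of order $r$ attains the bound, so no other method gains more than a constant factor on $\mathfrak N_r$ in the range of Theorem 2. If every in-degree is at most $d$, Proposition 2 applies for all $r$ and gives a sufficient time $\tau^{-2-o(1)}$ for fixed $d$ and $s$. Some neurons of large in-degree are therefore necessary in both lower bounds.

## 8 Conclusions

The time needed to classify a weak synapse depends on how far upstream the network is known to be sparse.

1. **Sparse target.** For $d\ge3$ and $s,\tau\le1/8$, the law $d^2/(\beta s^3\tau^4)$ is optimal in every parameter. It is attained with two windows whose widths have ratio $s$.

2. **Sparse layers.** For $d\ge9$ and $s\le s_r$, knowledge of $r$ sparse layers gives exactly the exponent $2+2/r$. The gain from extrapolation thus depends on the degrees of neurons that are never recorded.

We have not determined whether Theorem 2 holds for every $s<1$, or how its constants depend on $d$ and $s$. A quantitative version of Lemma 2 would also show how large the hubs need to be for these bounds to take effect.
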